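\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
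\DeclareMathOperator{\diag}{diag}

\title{Sampling-Round Complexity of Model-Free Reinforcement Learning for
Zero-Sum Linear-Quadratic Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang (2026) gave three reinforcement learning algorithms for zero-sum linear-quadratic stochastic differential games. The two that leave some inputs unexplored need part of the model, and they keep resampling under new feedback laws. We determine how far both requirements can be reduced. Let the state have dimension $n\ge2$, let the state and the inputs together have dimension $d$, and let $\mu\ge1$ inputs carry no exploration signal. A sampling round uses one linear feedback law. Without any model information, the stabilizing Riccati solution is determined by three rounds if $2\mu\le n+1$, by four if $(n+1)/2<\mu\le n$, and by $\lceil (n+\mu)(n+\mu+1)/(n(n+1))\rceil$ if $\mu>n$. Our main result is that these numbers are exactly optimal when there are at least $\min\{n,4\}\,d$ Brownian motions. With one round fewer there is a positive error floor, even for adaptive randomized learners that know the drift and the cost and are given the exact law of every round. The proof shows that, on the hard instances, no adaptive design solves the game before it has identified the whole noise covariance.
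\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for continuous-time linear-quadratic problems replaces unknown coefficients by sampled data. On-policy methods run the current feedback law and keep part of the model for the improvement step \cite{Vrabie,Li}. Off-policy methods dispense with the model by adding an exploration signal and imposing a rank condition on the data \cite{Jiang}. In a game the distinction matters, since one may be unable to add such a signal to the inputs of both players.

For zero-sum linear-quadratic stochastic differential games in which both controls enter the diffusion, Wang \cite{Wang26} built three RL algorithms on the nested iteration of \cite{Wang25}. Algorithm~2 of \cite{Wang26} uses no exploration and takes a new round of samples at each inner step. Algorithm~3 explores through Player~2 only and takes a new round at each outer step. Both need the input and diffusion matrices. Algorithm~4 is model-free and samples once, but it excites both players until a data matrix has rank $d(d+1)/2$, where $d$ is the joint dimension of the state and the inputs. This raises two questions. Can the first two sampling schemes be made model-free? If so, how many rounds do they need?

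Several earlier results are related. For linear systems with additive noise, S\"oderstr\"om, Ljung and Gustavsson \cite{SLG} showed that switching among regulators can replace exploration. The number of regulators needed there is one plus the ratio of inputs to outputs, rounded up. Van Waarde et al.\ \cite{vW} showed that data which determine a deterministic discrete-time linear-quadratic regulator also identify the system, apart from one degenerate case. Wu, Zhu and Su \cite{Wu} found a necessary and sufficient rank condition for an actor-only regression in deterministic games. Lower bounds on the number of deployed policies in episodic RL appear in \cite{Huang}. None of these works treats control-dependent Brownian noise, and we know of no lower bound on the number of rounds for it.

Let the state have dimension $n\ge2$, let $\mu\ge1$ of the $m$ inputs be unexplored, and put
\begin{equation}\label{eq:N}
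N(n,\mu)=\begin{cases}
3,& 2\mu\le n+1,\\[2pt]
4,& (n+1)/2<\mu\le n,\\[2pt]
\left\lceil\dfrac{(n+\mu)(n+\mu+1)}{n(n+1)}\right\rceil,&\mu>n.
\end{cases}
\end{equation}
We prove that $N(n,\mu)$ rounds suffice without any model information, for any number of Brownian motions. The gains can be fixed in advance and arbitrarily close to the initial gain. We then prove that $N(n,\mu)-1$ rounds do not suffice for any adaptive learner, provided there are at least $\min\{n,4\}\,d$ Brownian motions (Theorem~\ref{thm:main}). In this regime, control-dependent noise roughly squares the classical count $1+\mu/n$.

The upper bound reduces to counting quadrics through generic subspaces, a problem studied by Carlini, Catalisano and Geramita \cite{CCG}. The main contribution is the lower bound. It does not follow from non-identifiability: every game has $1+3\lceil m/n\rceil$ on-policy rounds that determine its solution (Remark~\ref{rem:certificate}), which is far fewer than $N(n,m)$ when $m\gg n$. We must show that no learner can find such rounds. As in \cite{Willems}, we read the Riccati equation as a rank constraint. The solutions compatible with the data then form a linear section of a determinantal variety. We prove that, outside one explicit degenerate case, this section almost surely stays irreducible however the rounds are chosen. Thus the learner cannot split off a component on which the solution is constant.

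Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:RL} gives the model-free algorithm. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:example} works out an example in closed form.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\Sy^k$ is the space of real symmetric $k\times k$ matrices, identified with quadratic forms. It carries $\langle M,P\rangle=\tr(MP)$ and the associated norm. A subscript $\CC$ denotes complexification.
\item $m=m_1+m_2$, $d=n+m$, $\bar n=n(n+1)/2$ and $\bar d=d(d+1)/2$. Throughout, $n\ge2$ and $m_1,m_2\ge1$.
\item For $K\in\R^{m\times n}$ we write $T_K=\left[\begin{smallmatrix}I_n\\K\end{smallmatrix}\right]$. Its range is the graph of $K$.
\item A property is \emph{generic} if it holds outside a proper algebraic subset. A generic property of complex parameters holds for Lebesgue-almost all real parameters.
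\end{itemize}

\subsection{Zero-Sum Linear-Quadratic Stochastic Differential Games}

Player~1 chooses $u_1\in\R^{m_1}$ and Player~2 chooses $u_2\in\R^{m_2}$. With $u=(u_1,u_2)$ and $z=(X,u)$, the game of \cite{Wang26} is
\[
dX=Fz\,dt+\sum_{l=1}^rG_lz\,dw_l,\qquad
J=\mathbb E\int_0^\infty z^\top\bQ z\,dt,\qquad
\bQ=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}.
\]
Here $F=[A\ B_1\ B_2]$, $G_l=[C_l\ D_{l,1}\ D_{l,2}]$, and the $w_l$ are independent Brownian motions. Player~1 maximizes $J$ and Player~2 minimizes it. The noise covariance is $\mathsf a(z)=\sum_lG_lzz^\top G_l^\top$. Define the linear map $\Phi:\Sy^n\to\Sy^d$ by
\begin{equation}\label{eq:Phi}
z^\top\Phi(P)z=2x^\top PFz+\langle P,\mathsf a(z)\rangle,\qquad z=(x,u).
\end{equation}
Let $Q(P),S(P),R(P)$ be the blocks of $\bQ+\Phi(P)$. The game-theoretic algebraic Riccati equation (GTARE) is $Q(P)=S(P)^\top R(P)^{-1}S(P)$, with $R_{11}(P)\preceq0$ and $R_{22}(P)\succeq0$. A solution $P$ and its gain $K=-R(P)^{-1}S(P)$ satisfy
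\begin{equation}\label{eq:kernel}
(\bQ+\Phi(P))\,T_K=0,\qquad\text{and hence}\qquad \rank(\bQ+\Phi(P))\le m.
\end{equation}
The solution is \emph{stabilizing} if $u=KX$ makes the system mean-square stable. We then write $P^*$ and $K^*$.

At most one $P$ satisfies \eqref{eq:kernel} with a stabilizing $K$. Indeed, two such pairs give $T_K^\top\Phi(P-P')T_{K'}=0$. By It\^o's formula, $\mathbb E[X^\top(P-P')X']$ is constant along the two closed loops driven by the same noise. It tends to zero, so $P=P'$. Stability of $K$ depends only on the operator $P\mapsto T_K^\top\Phi(P)T_K$. Therefore $\bQ$ and $\Phi$ determine $P^*$.

We use the following assumption.
\begin{itemize}
\item[(A)] $R$ is invertible, $R_{22}\succ0$, $Q-S^\top R^{-1}S\succ0$, and a matrix $L\in\mathcal A$ is given.
\end{itemize}
As in \cite{Wang26}, $L\in\mathcal A$ means two things. The initial gain $K^0=-R^{-1}S+\left[\begin{smallmatrix}0\\L\end{smallmatrix}\right]$ is stabilizing. Also, when Player~2 follows $K^0$, the Riccati equation of Player~1 has a stabilizing solution $\tilde P_L$ with $R_{11}(\tilde P_L)\prec0$. Assumption (A) implies the hypotheses of \cite[Theorem~4.2]{Wang26}, according to which the nested iteration converges to $P^*$. Our lower bound does not use that theorem.

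\subsection{Sampling Rounds}

Let $\cE\subset\R^m$ be the coordinate subspace of the inputs that may carry an exploration signal, and let $\mu=m-\dim\cE\ge1$. The schemes of Algorithms~2 and~3 in \cite{Wang26} have $\mu=m$ and $\mu=m_1$, respectively.

In \emph{round} $i$ a gain $K^i$ is fixed, and the system is run as often as desired with $u=K^iX+e(t)$, where $e(t)\in\cE$. The Brownian motions are not observed. During the round, $z$ stays in
\[
V_i=\{(x,K^ix+e):x\in\R^n,\ e\in\cE\}.
\]
The law of the data depends on the coefficients only through $Fz$ and $\mathsf a(z)$ for $z\in V_i$. For the lower bound we give all of this information away.

\begin{definition}
A \emph{learner} is a Borel rule, possibly randomized, that knows $\bQ$, $L$ and $F$. It chooses each $K^i$ from the earlier observations, and then observes $z^\top\Phi(P)z$ for all $z\in V_i$ and $P\in\Sy^n$. It answers after finitely many rounds. We write
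\[
\cJ=\{Y\in\Sy^d: z^\top Yz=0\text{ for all }z\in\textstyle\bigcup_iV_i\}.
\]
\end{definition}

The observations determine each $\Phi(P)$ modulo $\cJ$.

\subsection{Two Results from Algebraic Geometry}

Let $\cD=\{H\in\Sy^d_\CC:\rank H\le m\}$.

\begin{theorem}[Kutz \cite{Kutz}]\label{thm:kutz}
The $(m+1)$-minors of a symmetric $d\times d$ matrix of indeterminates generate a prime ideal of codimension $\bar n$. If $H$ is any symmetric $d\times d$ matrix of complex linear forms whose $(m+1)$-minors generate an ideal of codimension $\bar n$, then the quotient by this ideal is Cohen--Macaulay. In particular, all associated primes of the ideal have codimension $\bar n$.
\end{theorem}

\begin{theorem}[Bertini; see {\cite[Th\'eor\`eme 6.3]{Jouanolou}}]\label{thm:bertini}
Let $f$ be a morphism from a reduced irreducible complex variety to a projective space, with image of dimension at least two. Then the scheme-theoretic preimage of a generic hyperplane is reduced and irreducible.
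\end{theorem}

\section{Reinforcement Learning}\label{sec:RL}

\subsection{Quadrics Through the Sampled Subspaces}

We first find the number of rounds needed to make $\cJ=0$. This is a special case of the problem treated in \cite{CCG}, and we claim no novelty for it. The proof is included for completeness.

\begin{lemma}\label{lem:iso}
Let $Y\in\Sy^a_\CC$ have rank $k\ge1$, and let $h=\min\{p,\lceil k/2\rceil\}$. Then $\{Z\in\CC^{a\times p}:Z^\top YZ=0\}$ has codimension $h(2p-h+1)/2$.
\end{lemma}

\begin{proof}
After a congruence and deletion of the free rows of $Z$, we may take $a=k$ and $Y=I_k$. The range of $Z$ is isotropic, of some dimension $i\le\min\{p,\lfloor k/2\rfloor\}$. Isotropic $i$-planes form a variety of dimension $i(k-i)-i(i+1)/2$. So the solutions of rank $i$ have codimension $(k-i)(p-i)+i(i+1)/2$. This decreases with $i$ on the admissible range, and its last value is $h(2p-h+1)/2$.
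\end{proof}

\begin{lemma}\label{lem:count}
If there are fewer than $N(n,\mu)$ rounds, then $\cJ\ne0$. For almost every choice of $N(n,\mu)$ gains, $\cJ=0$.
\end{lemma}

\begin{proof}
Let $a=n+\mu$. Then $V_i=V_i'\oplus\cE$, where $V_i'\subset\R^a$ is the graph of the unexplored rows of $K^i$. A form $q_0(y)+e^\top Ty+q_1(e)$ vanishes on $V_i$ exactly when $q_1=0$ and both $q_0(y)$ and $|Ty|^2$ vanish on $V'_i$. So $\cJ=0$ if and only if no nonzero quadratic form on $\R^a$ vanishes on all the $V_i'$.

The number $N(n,\mu)$ is the least integer $N$ with
\begin{equation}\label{eq:two}
Nn\ge2a-1,\qquad Nn(n+1)\ge a(a+1).
\end{equation}
Indeed, for $\mu>n$ the second inequality implies the first. For $\mu\le n$ the first reads $N\ge2+(2\mu-1)/n$. It implies the second, because $a(a+1)\le4n(n+1)$, and $a(a+1)\le3n(n+1)$ when $2\mu\le n+1$.

\emph{Fewer rounds.} Let $N<N(n,\mu)$. If the second inequality fails, the $N\bar n$ linear conditions on $\Sy^a$ have a nonzero solution. Otherwise the first fails, so $\mu\le n$ and $N\le3$. For $N\le2$ take a product of two linear forms.

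For $N=3$ the annihilators of $V'_1,V'_2,V'_3$ have total dimension $3\mu\ge a+2$. Hence their product contains two independent triples $(\alpha,\beta,\gamma)$ and $(\alpha',\beta',\gamma')$ of linear forms, each with sum zero. The form $\alpha\beta'-\alpha'\beta$ vanishes on all three subspaces. If $\alpha,\beta$ are independent, it is nonzero by unique factorization. If they are dependent, then two of $\alpha,\beta,\gamma$ are nonzero and proportional. One hyperplane then contains two of the subspaces, and a product of two linear forms works again.

\emph{Enough rounds.} Assume \eqref{eq:two}, and represent $V'_i$ by $Z_i\in\CC^{a\times n}$. Forms of rank $k$, up to scale, make up a variety of dimension $k(2a-k+1)/2-1$. By Lemma~\ref{lem:iso}, none of them vanishes on a generic tuple $(Z_i)$ provided that
\begin{equation}\label{eq:need}
Nh(2n-h+1)\ge k(2a-k+1),\qquad h=\min\{n,\lceil k/2\rceil\}.
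\end{equation}
For $h=n$ this follows from the second inequality in \eqref{eq:two}. For $h<n$ the right side is at most $2h(2a-2h+1)$. So it suffices to have $N(2n-h+1)\ge2(2a-2h+1)$ for $1\le h\le n$. Both sides are affine in $h$. At $h=1$ this is the first inequality in \eqref{eq:two}. At $h=n$ it follows from the second, because
\[
a(a+1)-2n(2a-2n+1)=(a-2n)(a-2n+1)\ge0.
\]
The range of a generic $Z_i$ is a graph. Thus $\cJ=0$, which is a full-rank condition on a matrix polynomial in the gains, holds for generic gains.
\end{proof}

\subsection{Model-Free Reinforcement Learning}

In round $i$, start a window $[0,h]$ at $x$ with a constant $e\in\cE$, and record
\[
\Sigma=\mathbb E\int_0^hzz^\top dt,\qquad \delta=\mathbb E[X(h)X(h)^\top]-xx^\top.
\]
These are the exact second-moment data used in \cite{Wang26}. It\^o's formula gives
\begin{equation}\label{eq:ito}
\langle\Phi(P),\Sigma\rangle=\langle P,\delta\rangle\qquad(P\in\Sy^n).
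\end{equation}
Let $W_i=\operatorname{span}\{zz^\top:z\in V_i\}$. Then $\Sigma\in W_i$, and $\Sigma/h\to z(0)z(0)^\top$ as $h\to0$. So finitely many sufficiently short windows give matrices $\Sigma$ that span $W_i$. Whether they do can be checked from the data.

\begin{algorithm}[htbp]
\caption{Model-Free Reinforcement Learning in $N(n,\mu)$ Rounds}\label{alg}
\begin{algorithmic}[1]
\State Draw $N(n,\mu)$ gains $K^i$ independently and uniformly from any ball about $K^0$.
\State For each $i$, collect windows under $K^i$ whose matrices $\Sigma$ span $W_i$.
\State Solve the pooled equations \eqref{eq:ito} for $\Phi$.
\State Run the nested iteration \cite[Algorithm~1]{Wang26} with $\bQ$, $L$ and $\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
With probability one, Algorithm~\ref{alg} recovers $\Phi$ and reproduces the iterates of the model-based nested iteration.
\end{lemma}

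\begin{proof}
The pooled matrices $\Sigma$ span $\sum_iW_i=\cJ^\perp$, which is $\Sy^d$ by Lemma~\ref{lem:count}. So \eqref{eq:ito} determines $\Phi$. Each evaluation step of the nested iteration has the form $T_K^\top\Phi(Z)T_K+M=0$, with $K$ and $M$ already computed. Its other steps use the coefficients only through blocks of $\bQ+\Phi(P)$, $\Phi(Z)$ and $\Phi(Z)T_K$.
\end{proof}

Stabilizing gains form an open set, so all the rounds are stable if the ball is small enough.

\begin{remark}\label{rem:certificate}
Data can determine $P^*$ while $\cJ\ne0$. Let $\cE=0$, and split the inputs into $\lceil m/n\rceil$ groups of size at most $n$. For each group, consider the sum of the graph of $K^*$ and the coordinate space of that group. By Lemma~\ref{lem:count}, at most four graphs inside this sum determine every quadratic form on it. After a shear, one of them is the graph of $K^*$. Hence $1+3\lceil m/n\rceil$ rounds determine $\Phi(P)T_{K^*}$ for all $P$. This certifies \eqref{eq:kernel} and the stability of $K^*$, and so it determines $P^*$. These rounds depend on $K^*$, and the next section shows that adaptivity cannot produce them.
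\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

\subsection{Prior Distributions}

Fix $F$ and a nonsingular $\bQ$. We draw the diffusion coefficients from a prior of one of two types. Each type comes with a subspace $\cP_0\subset\Sy^n$. Below, $e_1,e_2$ are the first two coordinate vectors of $\R^n$.
\begin{itemize}
\item \emph{Type I.} Here $r\ge nd$, the tuple $(G_1,\dots,G_r)$ has a density, and $\cP_0=0$.
\item \emph{Type II.} Here $r\ge4d$. We set $G_{2d+l}=e_1g_l^\top$ and $G_{3d+l}=e_2\tilde g_l^\top$ for $1\le l\le d$, and $G_l=0$ for $l>4d$. The tuple $(G_1,\dots,G_{2d},(g_l),(\tilde g_l))$ has a density, and $\cP_0=\{P:P_{11}=P_{22}=0\}$.
\end{itemize}
Let $\cP_1=\cP_0^\perp$, and write $P=P_0+P_1$ accordingly. We reveal the map $\Phi_0(P)=\Phi(P_0)$ to the learner. For type~II, the learner then knows every entry of $\mathsf a(z)$ except two variances. Put
\[
\cN=\R\bQ+\Phi(\cP_0).
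\]
Let $\cB\subset\cD$ consist of the matrices of rank less than $m$, together with the matrices of rank $m$ on whose kernel some nonzero form in $\cN_\CC$ vanishes.

\begin{lemma}\label{lem:prior}
Given $\Phi_0$, the restriction of $\Phi$ to $\cP_1$ has a density. Moreover, almost surely:
\begin{itemize}
\item[\rm(N1)] $\tau\bQ+\Phi(P_0)\notin\cD$ for every nonzero $(\tau,P_0)\in\CC\times\cP_{0,\CC}$;
\item[\rm(N2)] $\cB$ has codimension at least two in $\cD$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $Z\mapsto ZZ^\top$ is a submersion at matrices of full row rank. For type~I, the matrix $\sum_l\operatorname{vec}(G_l)\operatorname{vec}(G_l)^\top$ therefore has a density on $\Sy^{nd}$. The diffusion part of $\Phi$ is a linear function of this matrix. This function is onto, since $G=vw^\top$ gives the map $P\mapsto(v^\top Pv)ww^\top$, and such maps span. For type~II, condition on $G_1,\dots,G_{2d}$, which determine $\Phi_0$. Then $\Phi(e_1e_1^\top)$ and $\Phi(e_2e_2^\top)$ are translates of $\sum g_lg_l^\top$ and $\sum\tilde g_l\tilde g_l^\top$, and have a joint density.

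Matrices of rank less than $m$ have codimension $n+1$ in $\cD$. Through their kernels, those of rank $m$ form a fibre bundle over the Grassmannian $\mathrm{Gr}$ of $n$-planes in $\CC^d$. So (N2) follows if the planes on which some nonzero form in $\cN_\CC$ vanishes have codimension at least two in $\mathrm{Gr}$.

First let $P_0=0$. We have $\bQ\notin\cD$. Also, $Z\mapsto Z^\top\bQ Z$ is a submersion on $d\times n$ matrices of rank $n$. So the planes on which $\bQ$ vanishes, if there are any, have codimension $\bar n\ge3$. This settles type~I.

For type~II and $P_0\ne0$, let $\mathbf G\in\Omega=\CC^{2dn\times d}$ be the stack of $G_1,\dots,G_{2d}$. The matrix $\tau\bQ+\Phi(P_0)$ is a translate of $\mathbf G^\top(I_{2d}\otimes P_0)\mathbf G$, and $I_{2d}\otimes P_0$ has rank at least $2d$. By Lemma~\ref{lem:iso}, the zero fibre of this quadratic map has codimension $\bar d$. No fibre of a homogeneous map has larger dimension than the zero fibre. Hence the preimage of any subvariety of codimension $\bar n$ has codimension at least $\bar n$.

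Apply this to $\cD$, and to the space of forms vanishing on a given $n$-plane. The point $[\tau:P_0]$ ranges over a set of dimension $\bar n-2$. Thus the pairs $(\mathbf G,[\tau:P_0])$ violating (N1) form a set of dimension at most $\dim\Omega-2$. The triples $(\mathbf G,[\tau:P_0],\text{plane})$ in which the form vanishes on the plane form a set of dimension at most $\dim\Omega+\dim\mathrm{Gr}-2$. Taking fibres over a generic $\mathbf G$ gives (N1) and (N2).
\end{proof}

\subsection{The Variety of Compatible Solutions}

In this subsection, fix $\Phi_0$ satisfying (N1) and (N2). An \emph{information state} is a pair $(\Psi,U)$, where $U$ is a subspace of $\Sy^d$ and $\Psi:\Sy^n\to\Sy^d$ is linear and agrees with $\Phi_0$ on $\cP_0$. It records the knowledge that $\Phi-\Psi$ takes values in $U$. The initial state is $(\Phi_0,\Sy^d)$.

A \emph{query} is a unit vector $q\in U$. Its answer is the $M\in\cP_1$ with $\langle q,(\Phi-\Psi)(P)\rangle=\langle M,P\rangle$ for all $P$. The next state is
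\begin{equation}\label{eq:next}
\bigl(\Psi+\langle M,\cdot\rangle q,\ U'\bigr),\qquad U'=U\cap q^\perp.
\end{equation}

For a state with $\dim U=j$, define
\[
\Lambda=\CC\times\Sy^n_\CC\times U_\CC,\qquad
H(\tau,P,Y)=\tau\bQ+\Psi(P)+Y,\qquad \cX=H^{-1}(\cD).
\]
The set $\cX$ is a closed cone in $\Lambda$. By \eqref{eq:kernel}, it contains $(1,P^*,(\Phi-\Psi)(P^*))$ for every game compatible with the state.

\begin{definition}
The state is \emph{regular} if
\begin{itemize}
\item[(R1)] the $(m+1)$-minors of $H$ generate a prime ideal, and $\dim\cX=j+1$;
\item[(R2)] the set $\{H\in\cB,\ P_1\ne0\}\subset\Lambda$ has dimension at most $j-1$.
\end{itemize}
\end{definition}

In the initial state $H$ is onto, so that state is regular by Theorem~\ref{thm:kutz} and (N2). We use two properties of regular states.
\begin{itemize}
\item[(C1)] No nonzero homogeneous polynomial of degree at most $m$ vanishes on $\cX$. This follows from (R1) and the Nullstellensatz.
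\item[(C2)] There is $c$ with $|\tau|+\|P_0\|\le c(\|P_1\|+\|Y\|)$ on $\cX$. This follows from (N1) by homogeneity and compactness. Since compact affine varieties are finite, $(P_1,Y)$ determines a point of $\cX$ up to finitely many choices.
\end{itemize}

The next lemma is the main step. It verifies the hypothesis of Bertini's theorem for every query with $U'\not\subset\cN$, including queries tailored to the earlier answers.

\begin{lemma}\label{lem:image}
Let $(\Psi,U)$ be regular, and let $q$ be a query with $U'\not\subset\cN$. Write $Y=Y'+sq$ with $Y'\in U'_\CC$, and set $\pi(\tau,P,Y)=(P_1,s)$. Then $\dim\pi(\cX)\ge3$.
\end{lemma}

\begin{proof}
Note that $j\ge2$. Suppose that $\dim\pi(\cX)\le2$.

\emph{Step 1: the fibres.} Every component of a fibre of $\pi|_\cX$ has dimension at least $j+1-\dim\pi(\cX)\ge j-1$. By (C2), the coordinate $Y'$ maps the fibre properly and finitely into $U'_\CC\cong\CC^{j-1}$. So the fibres have pure dimension $j-1$, and $\dim\pi(\cX)=2$.

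Let $\cF$ be the fibre over a generic point of $\pi(\cX)$. By (C1), $P_1\neq0$ on $\cF$. By (R2), the set $\cF\cap H^{-1}(\cB)$ has dimension at most $j-3$, and it is empty if $j=2$. Let $\Gamma$ be the Zariski closure of its image in $U'_\CC$. This set has codimension at least two, so $U'_\CC\setminus\Gamma$ is simply connected.

\emph{Step 2: $\cF$ is a union of affine spaces.} Take a point of $\cF$ with $H\notin\cB$, and let the columns of $Z$ be a basis of $\ker H$. In a basis of $\CC^d$ that extends $Z$, we have $H=\diag(0,H_{22})$ at this point, with $H_{22}$ invertible. Nearby, $\cF$ is the zero set of the Schur complement $H_{11}-H_{12}H_{22}^{-1}H_{21}$. At the point, its derivative in the variables $(\tau,P_0)$ is
\[
(\dot\tau,\dot P_0)\longmapsto Z^\top\bigl(\dot\tau\bQ+\Phi_0(\dot P_0)\bigr)Z.
\]
This map is injective, by (N1) and because $H\notin\cB$. Apply the implicit function theorem to suitable entries of the Schur complement. It shows that $\cF$ lies locally in the graph of a holomorphic map $Y'\mapsto(\tau,P_0)$. Since $\cF$ has pure dimension $j-1$, it locally equals this graph.

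Over $U'_\CC\setminus\Gamma$, the projection of $\cF$ is therefore a proper local homeomorphism, and so a finite covering. The base is simply connected, so each sheet is the graph of a holomorphic map. By (C2) these maps grow at most linearly. They extend across $\Gamma$ by Riemann's theorem, and they are affine by Liouville's theorem. The part of $\cF$ over $\Gamma$ is nowhere dense in $\cF$. Hence $\cF$ is a finite union of graphs of affine maps on $U'_\CC$.

\emph{Step 3: $\cX$ is a cylinder.} Fix $Y_0\in U'\setminus\cN$. By Step~2, a generic point $\xi\in\cX$ lies on a line $\xi+\CC w\subset\cX$ with $w=(\tau,P_0,Y_0)$ for some $\tau\in\CC$ and $P_0\in\cP_{0,\CC}$. As $\cX$ is a closed cone, $w\in\cX$. By (C2) there are only finitely many such $w$. For each of them the set $\{\xi:\xi+\CC w\subset\cX\}$ is Zariski closed. Since $\cX$ is irreducible, one $w$ satisfies $\cX+\CC w=\cX$. The matrix $\Delta=H(w)$ lies in $Y_0+\cN_\CC$, so $\Delta\ne0$.

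\emph{Step 4: the contradiction.} The derivative along $w$ of any $(m+1)$-minor of $H$ vanishes on $\cX$ and is homogeneous of degree $m$. By (C1) it is zero. So the $(m+1)$-minors of $\bQ+t\Delta$ do not depend on $t$. By the Cauchy--Binet formula, the same holds for $I+tT$, where $T=\bQ^{-1}\Delta$.

We have $m+2\le d$, because $n\ge2$. For $i\ne k$, choose a set $J$ of $m$ indices containing neither $i$ nor $k$. The minor with rows $J\cup\{i\}$ and columns $J\cup\{k\}$ has derivative $\pm T_{ik}$ at $t=0$. So $T$ is diagonal. The principal minors show that any $m+1$ diagonal entries sum to zero. Comparing $J\cup\{i\}$ with $J\cup\{k\}$ gives $T_{ii}=T_{kk}$. Hence $T=0$, which contradicts $\Delta\neq0$.
\end{proof}

\begin{lemma}\label{lem:step}
Under the hypotheses of Lemma~\ref{lem:image}, the state \eqref{eq:next} is regular for almost every $M\in\cP_1$.
\end{lemma}

\begin{proof}
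The new space $\Lambda'$ is identified with the hyperplane $s=\langle M,P_1\rangle$ of $\Lambda$, and the new matrix $H$ is the restriction of the old one. A generic hyperplane of this form misses any given point with $P_1\ne0$. It therefore cuts each component of the set in (R2) properly, and (R2) is inherited.

By (C1), the section $\cX'=\cX\cap\Lambda'$ has pure dimension $j$, and so codimension $\bar n$ in $\Lambda'$. Let $\mathfrak a$ be the new ideal of minors. By Theorem~\ref{thm:kutz}, every associated prime of $\mathfrak a$ has dimension $j$. By (C2), $\dim(\cX\cap\ker\pi)\le j-1$. So no associated prime is supported in $\ker\pi$.

On $\cX\setminus\ker\pi$, the map $\pi$ induces a morphism to projective space. Its image has dimension at least two by Lemma~\ref{lem:image}. The equations $s=\langle M,P_1\rangle$, with $M$ complex, describe a dense open set of hyperplanes of that space. By Theorem~\ref{thm:bertini}, for generic $M$ the scheme defined by $\mathfrak a$ is reduced and irreducible outside $\ker\pi$. Hence $\mathfrak a$ is prime.
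\end{proof}

\begin{lemma}\label{lem:last}
Let $U=\R q$ with $q\neq0$, and write $\Phi_M=\Psi+\langle M,\cdot\rangle q$ for $M\in\cP_1$.
\begin{itemize}
\item[\rm(i)] Suppose that $(\Psi,U)$ is regular or that $U\subset\cN$. For each $\hat P\succ0$, the set of $M$ with $\bQ+\Phi_M(\hat P)\in\cD$ is null.
\item[\rm(ii)] Suppose that $(\Psi,U)$ is regular. Let $0\ne\alpha\in\R^m$ and $k\in\R^n$. The set of $M$ for which some $P\succ0$ and $K$ satisfy $(\bQ+\Phi_M(P))T_K=0$ and $K^\top\alpha=k$ is null.
\end{itemize}
\end{lemma}

\begin{proof}
A positive definite $P$ has $P_1\ne0$, so each equation $\langle M,P\rangle=t$ defines a null set of $M$. In both parts it is enough to show that only finitely many points $(1,P,tq)\in\cX$ can occur.

(i) If $(1,\hat P,tq)\in\cX$ for infinitely many $t$, then $\cX$ contains the plane spanned by $(1,\hat P,0)$ and $(0,0,q)$. In the regular case $\cX$ is irreducible of dimension two, so it equals this plane, contrary to (C1). If $q\in\cN$, we get $q\in\cD$, contrary to (N1).

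(ii) Let $\ell=(-k,\alpha)\in\R^d$. Then $T_K^\top[H\ \ell]=0$ at the corresponding point, so $[H\ \ell]$ has rank at most $m$ there. The $(m+1)$-minors of $[H\ \ell]$ that use the last column are homogeneous of degree $m$ on $\Lambda$. One of them is nonzero at $H=\bQ$, since $\bQ$ is nonsingular and $\ell\ne0$. By (C1) it vanishes on only finitely many lines of the irreducible two-dimensional cone $\cX$. Each line has at most one point with $\tau=1$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:ident}
Let $n\ge2$, and fix $F$ and a nonsingular $\bQ$. Take a prior of type~I or~II under which the GTARE almost surely has a stabilizing solution $P^*\succ0$.
\begin{itemize}
\item[\rm(i)] For every $\theta>0$ there is $\varepsilon>0$ such that every learner that returns a matrix $\hat P\in\Sy^n$ satisfies
\[
\mathbb P\bigl(\cJ\ne0\ \text{ and }\ \|\hat P-P^*\|\le\varepsilon\bigr)\le\theta.
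\]
\item[\rm(ii)] For a prior of type~I, every learner that returns $0\ne\alpha\in\R^m$ and $k\in\R^n$ satisfies
\[
\mathbb P\bigl(\cJ\not\subset\R\bQ\ \text{ and }\ K^{*\top}\alpha=k\bigr)=0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We first replace rounds by queries. Before a round, let $U$ be the space of forms vanishing on the earlier subspaces $V_i$. Let $\tilde U\subset U$ consist of those that also vanish on the new one. Query an orthonormal basis of $U\cap\tilde U^\perp$. The resulting $\Psi$ supplies the observation of the round. We cut this simulation off when $\dim U=1$, which does not affect runs that end with $\cJ\ne0$. If the learner stops earlier, we add queries until $\dim U=1$. If it stops with $\cJ\not\subset\R\bQ$, we choose these so that the last $U$ is not $\R\bQ$.

Let $\mathbb P_0$ be the law under which $\Phi_0$ keeps its distribution and $\Phi|_{\cP_1}$ is an independent standard Gaussian linear map. The learner is extended arbitrarily to data that come from no game. By Lemma~\ref{lem:prior}, the true law of $\Phi$ has a density $\rho$ with respect to $\mathbb P_0$. The queries are orthonormal. So under $\mathbb P_0$ each answer, given the past, has the standard Gaussian law $\gamma$ on $\cP_1$.

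Call a state \emph{good} if it is regular or has $U\subset\cN$. The initial state is almost surely good. By Lemma~\ref{lem:step}, any query at a good state with $\dim U\ge2$ leads to a good state for almost every answer.

(i) Choose $b\ge1$ such that $P^*$ lies in $\cY=\{P:b^{-1}I\preceq P\preceq bI\}$ with probability at least $1-\theta/2$. Projecting $\hat P$ onto the convex set $\cY$ does not increase the error on this event, so assume $\hat P\in\cY$. Call $\hat P$ \emph{$\varepsilon$-correct} for $\Phi$ if some $P\in\cY$ has $\|\hat P-P\|\le\varepsilon$ and $\bQ+\Phi(P)\in\cD$. As $\cY$ is compact, this is a closed condition on $(\varepsilon,\hat P,\Phi)$. For $\varepsilon\ge0$ and $\dim U=j$, define
\begin{align*}
v_1(\varepsilon,\Psi,U)&=\max_{q,\ \hat P\in\cY}\ \gamma\bigl\{M:\hat P\text{ is $\varepsilon$-correct for }\Psi+\langle M,\cdot\rangle q\bigr\},\\
v_j(\varepsilon,\Psi,U)&=\max_q\int v_{j-1}\bigl(\varepsilon,\Psi+\langle M,\cdot\rangle q,\,U\cap q^\perp\bigr)\,d\gamma(M),
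\end{align*}
where $q$ ranges over the unit sphere of $U$.

Each $v_j$ is jointly upper semicontinuous. Indeed, indicators of closed sets have this property. Integration preserves it by Fatou's lemma, and so does maximization over the compact sets above. By backward induction, $v_j$ bounds the conditional $\mathbb P_0$-probability that any simulated learner ends with an $\varepsilon$-correct answer.

By Lemma~\ref{lem:last}(i), $v_1(0,\cdot,\cdot)$ vanishes at good states. By induction, so does every $v_j(0,\cdot,\cdot)$. Upper semicontinuity and dominated convergence now give
\[
\eta(\varepsilon):=\mathbb E\,v_{\bar d}(\varepsilon,\Phi_0,\Sy^d)\longrightarrow0\qquad(\varepsilon\downarrow0).
\]
For every $c>0$, the probability in (i) is at most $\theta/2+\mathbb P(\rho>c)+c\,\eta(\varepsilon)$. This bound does not depend on the learner. Choose $c$ large and then $\varepsilon$ small.

(ii) Here $\cN=\R\bQ$. Fix the learner and its internal randomness. Consider the event that the last $U$ is not $\R\bQ$ and that some $P\succ0$ and $K$ satisfy \eqref{eq:kernel} and $K^\top\alpha=k$. By Lemma~\ref{lem:last}(ii), its conditional $\mathbb P_0$-probability is zero at every good state with $\dim U=1$. By backward induction it is zero at every good state. So the event is null for $\mathbb P_0$, and hence for $\mathbb P$.
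\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $1\le\mu\le m$.
\begin{itemize}
\item[\rm(i)] For every $r$ and every game satisfying {\rm(A)}, the $N(n,\mu)$ rounds of Algorithm~\ref{alg} determine $P^*$ with probability one, and its iterates converge to $P^*$. No drift or diffusion coefficient needs to be known.
\item[\rm(ii)] Let $r\ge\min\{n,4\}\,d$. There is a distribution on games satisfying {\rm(A)}, all with the same $F$, $\bQ$ and $L$, with the following property. For every $\theta>0$ there is $\varepsilon>0$ such that every learner with fewer than $N(n,\mu)$ rounds has $\|\hat P-P^*\|>\varepsilon$ with probability at least $1-\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:upper} and \cite[Theorem~4.2]{Wang26}.

For (ii), take $A=-I$, $B_1=0$, $B_2=0$, $Q=I$, $S=0$, $R=\diag(-I_{m_1},I_{m_2})$ and $L=0$. When all $G_l$ vanish, both the GTARE and the equation for $\tilde P_L$ read $I-2P=0$. By the implicit function theorem, both have solutions near $I/2$ for all sufficiently small $G_l$. Stability and the strict sign conditions persist, so (A) holds and $P^*\succ0$. Choose a prior supported on such coefficients, of type~I if $n\le4$ and of type~II otherwise. With fewer than $N(n,\mu)$ rounds, Lemma~\ref{lem:count} gives $\cJ\ne0$ on every run. Theorem~\ref{thm:ident}(i) completes the proof.
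\end{proof}

\begin{remark}
The condition $\cJ=0$ says that the second moments available in the rounds span a space of dimension $d(d+1)/2$. This is the number in the rank condition of \cite[Algorithm~4]{Wang26}. Under the hypotheses of Theorem~\ref{thm:ident}, it cannot be lowered even by one. The proof does not give an explicit $\varepsilon$, and the lower bound does not cover $n=1$ or $r<\min\{n,4\}\,d$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:ident}(ii) says that the saddle-point feedback of even one input cannot be found exactly. Its exceptional case $\cJ=\R\bQ$ requires zero running cost in every round, and the exception is real. If $\Phi'=\Phi+\langle M,\cdot\rangle\bQ$ and $\lambda=(1-\langle M,P^*\rangle)^{-1}$, then
\[
\bQ+\Phi'(\lambda P^*)=\lambda\bigl(\bQ+\Phi(P^*)\bigr).
\]
For small $M$, this change rescales $P^*$ and leaves $K^*$ fixed.
\end{remark}

\section{Example}\label{sec:example}

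We finish with the state and input dimensions of the simulation in \cite{Wang26}, namely $n=2$ and $m_1=m_2=1$. Formula \eqref{eq:N} gives four rounds without exploration, and three rounds if Player~2 explores.

\begin{example}
Let $\cE=0$ and $\eta>0$. Suppose that $x^\top Q_0x+2u^\top S_0x+u^\top R_0u$ vanishes on the graphs of $0$, $\eta I$ and $-\eta I$. Then $Q_0=R_0=0$ and $S_0$ is skew. So after these three rounds, $\cJ$ is spanned by
\[
q(z)=x_1u_2-x_2u_1.
\]
Under a fourth law $u_1=\eta x_2$, $u_2=0$, this form equals $-\eta x_2^2$. These four rounds therefore determine $\Phi$ for every game of these dimensions.

To see the first three rounds fail, let $|t|\le\frac12$ and take
\[
A=-I,\quad B_1=B_2=0,\quad Q=I,\quad S=0,\quad R=\diag(-3,1),\quad
\mathsf a(z)=\tfrac12\bigl(|z|^2+2t\,q(z)\bigr)I_2.
\]
The form $|z|^2+2tq(z)$ is positive definite and hence a sum of four squares. So eight Brownian motions realize this covariance.

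Assumption (A) holds with $L=0$. For $u=0$ we have $z^\top\Phi(I)z=-|x|^2$, so $K^0=0$ is stabilizing. With $s=\frac12\tr\tilde P_L$, the equation for $\tilde P_L$ reduces to $2(s-1)(3-s)=t^2s^2$, which has a root in $[1,\frac54]$. Then $R_{11}(\tilde P_L)=s-3<0$, and the response $u_1=-st\,x_2/(3-s)$ gives $z^\top\Phi(I)z\le-\frac12|x|^2$.

For $P_t=\diag(1-t^2/4,\ 1+t^2/4)$, direct substitution gives
\[
z^\top\bigl(\bQ+\Phi(P_t)\bigr)z=-2\bigl(u_1+\tfrac t2x_2\bigr)^2+2\bigl(u_2+\tfrac t2x_1\bigr)^2.
\]
Under $u_1=-tx_2/2$ and $u_2=-tx_1/2$ we have $z^\top\Phi(I)z\le(-1+5t^2/4)|x|^2$. So this gain is stabilizing and $P^*=P_t$. The first three rounds have the same law for every $t$, while the value and the feedback laws of both players vary with $t$.
\end{example}

\end{document}
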